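\documentclass[12pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sv}[1]{\|#1\|_{[2]}}

\begin{document}

\title{The Optimal Remainder in Fixed-smoothing Uniform Inference for Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the size of the remainder in the expansion of partial sums of estimated quantile regression scores. Chen, Galvao, Rho, Vogelsang and Yoon (2026) bound it by $T^{-1/4}\log T$, uniformly over quantiles, under geometric mixing and an assumed Bahadur rate. We allow $\beta$-mixing of polynomial order $a$ and regressors with tail index $\nu$, where $1/a+2/\nu<1$, and use no high-level assumptions. The remainder is shown to be $O_p(T^{-1/4}\sqrt{\log T}+T^{\kappa-1/2})$ with $\kappa=(1+a/\nu)/(1+a)$, and neither term can be reduced. When $3/a+4/\nu\le1$, and also under the conditions of Chen et al., we find its limiting distribution. These results hold in the square-variation norm, which is stronger than the uniform norm. As a consequence, the effect of estimated coefficients on long-run variance estimators is negligible for all smoothing parameters at once, and one functional limit theorem covers small-b, fixed-b and data-dependent bandwidths.
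\end{abstract}

\section{Introduction}

Quantile regression (QR) is a standard tool for studying tail risk, predictability and structural change in time series. In these applications the QR scores are often serially correlated, so that tests must be heteroskedasticity and autocorrelation robust (HAR). At a single quantile level one can use the consistent variance estimator of \citet{GY}, the fixed-smoothing theory of \citet{HV}, or the bootstrap of \citet{CL}.

\citet{CGRVY}, henceforth CGRVY, made fixed-smoothing inference uniform over quantile levels. Their theory rests on their Theorem 3.1, which relates the partial sums $\widehat S$ of the estimated scores to the partial sums $S$ of the true scores:
\begin{equation}\label{eq:u}
\widehat S([rT],\tau)=S([rT],\tau)-rS(T,\tau)+u_T(r,\tau).
\end{equation}
It states that $u_T=o_p(1)$ uniformly in $(r,\tau)$. It also states that $u_T=O_p(T^{-1/4}\log T)$ if the remainder in the Bahadur representation of the estimator is assumed to be $o_p(T^{-1/4}\log T)$. The conditions include geometric $\beta$-mixing, fourth moments and sixth cross moments of the regressors, and a conditional density that is differentiable and bounded away from zero.

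This paper finds the optimal order of $u_T$. Suppose the mixing coefficients are $O(l^{-a})$ and the regressors have tail index $\nu$, with $1/a+2/\nu<1$. Under a bound on the joint law of pairs of errors that is weaker than the one in CGRVY, we prove that
\[
\sup_\tau\sv{u_T(\cdot,\tau)}=O_p\big(T^{-1/4}\sqrt{\log T}+T^{\kappa-1/2}\big),\qquad \kappa=\frac{1+a/\nu}{1+a}.
\]
Here $\sv{\cdot}$ is the square-variation norm in $r$, which dominates the uniform norm. No Bahadur representation is assumed, and the density need only be bounded and continuous. When $3/a+4/\nu\le1$, and also under the assumptions of CGRVY, the remainder divided by $T^{-1/4}\sqrt{\log T}$ has an explicit limit law in either norm. When $3/a+4/\nu>1$, we construct models in which the larger order $T^{\kappa-1/2}$ is attained.

To see why the norm matters, consider the Bartlett estimator with bandwidth $M=bT$. A uniform bound controls the contribution of $u_T$ to this estimator only up to a factor $b^{-1/2}$. It therefore says nothing when $M\le\sqrt T$, a range that includes the usual choice $M\asymp T^{1/3}$. A bound in square variation controls the contribution with no such factor. We obtain in this way one error bound for all $0<M\le T$, and a limit theorem that is uniform in both $\tau$ and $b$.

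The main difficulty is clustering. At a given $\tau$, only about $\sqrt T$ observations lie between the true and the fitted quantile, and under slow mixing many of them can occur together. We show that at most a bounded number of time blocks contain a large cluster, simultaneously for all $\tau$. These blocks produce the term $T^{\kappa-1/2}$. The others behave like independent Gaussian increments, and their maximum over about $\sqrt T$ nearly disjoint quantile windows produces the term $T^{-1/4}\sqrt{\log T}$.

The results connect three strands of the literature. The first concerns sequential empirical processes. \citet{Bai} and \citet{Qu} obtained expansions like \eqref{eq:u} for serially uncorrelated scores, and CGRVY allowed weak dependence. Weak convergence of the process $S$ under our conditions is not new: it follows from \citet{AY} and the sequential limit theorem of \citet{DKMW}, which builds on \citet{Bucher}. Those results give no rate for $u_T$.

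The second strand is Bahadur--Kiefer theory. \citet{Kiefer} found the exact uniform remainder for sample quantiles of independent data. See \citet{DM} for related functional laws, \citet{CS} for sequential versions, and \citet{AC} for directional quantiles. \citet{BS}, \citet{Wu} and \citet{Kulik} study sample quantiles of dependent data. For regression quantiles with independent data, \citet{KP} and \citet{BCCF} give uniform upper bounds of order $T^{-1/4}$ times a power of $\log T$. We are not aware of a published limit law for the uniform remainder of the linear QR process, even under independence, or of a result of this kind in square variation.

The third strand is HAR inference. Fixed-b and fixed-K limits go back to \citet{KV} and \citet{Muller}, and \citet{Sun} compares fixed-b and small-b approximations for smooth moment conditions. In QR the two regimes have been treated separately: \citet{GY} let $M/T\to0$ at a given quantile, and CGRVY hold $M/T$ fixed. We treat them together.

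Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} states the main theorem and its optimality. Section~\ref{sec:har} applies it to long-run variance estimation, and Section~\ref{sec:concl} concludes. Proofs are in Appendix~A, and three auxiliary lemmas are in Appendix~B.

\section{Econometric Model}\label{sec:model}

Let $(y_t,x_t')'$, $t\in\mathbb Z$, be strictly stationary and observed for $t=1,\dots,T$, with $x_t=(1,x_{t2},\dots,x_{tp})'$. Let $\cT=[\epsilon,1-\epsilon]$ with $0<\epsilon<1/2$. For $\tau\in\cT$, the conditional $\tau$-quantile of $y_t$ given $x_t$ is $x_t'\beta_0(\tau)$. The error and the score are
\[
e_t(\tau)=y_t-x_t'\beta_0(\tau),\qquad z_t(\tau)=\{\tau-\one(e_t(\tau)\le0)\}x_t .
\]
Let $\widehat\beta(\tau)$ be any minimizer of $\sum_{t=1}^T\rho_\tau(y_t-x_t'\beta)$, where $\rho_\tau(u)=u\{\tau-\one(u\le0)\}$. Replacing $\beta_0$ by $\widehat\beta$ gives $\widehat e_t(\tau)$ and $\widehat z_t(\tau)$. Put
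\[
S(k,\tau)=\frac1{\sqrt T}\sum_{t=1}^kz_t(\tau),\quad
\widehat S(k,\tau)=\frac1{\sqrt T}\sum_{t=1}^k\widehat z_t(\tau),\quad
w_T(\tau)=\sqrt T\{\widehat\beta(\tau)-\beta_0(\tau)\},
\]
and define $u_T$ by \eqref{eq:u}. With $f(\cdot|x)$ the conditional density of $y_t$, let
\[
D(\tau)=\E\big[f(x_t'\beta_0(\tau)|x_t)x_tx_t'\big],\qquad
\Lambda(\tau_1,\tau_2)=\sum_{j\in\mathbb Z}\Cov(z_0(\tau_1),z_j(\tau_2)),
\]
and $\Lambda(\tau)=\Lambda(\tau,\tau)$. The kernel and the cosine orthonormal series (OS) estimators of $\Lambda(\tau)$ are
\[
\widehat\Lambda^{\rm KE}_M(\tau)=\frac1T\sum_{t,s=1}^T\cK\Big(\frac{t-s}M\Big)\widehat z_t(\tau)\widehat z_s(\tau)',\qquad
\widehat\Lambda^{\rm OS}_K(\tau)=\frac1K\sum_{k=1}^K\Phi^k(\tau)\Phi^k(\tau)',
\]
where $\Phi^k(\tau)=\sqrt{2/T}\sum_{t=1}^T\cos\{\pi k(t-1/2)/T\}\widehat z_t(\tau)$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $C$ is a constant that may change from line to line, and $\Rightarrow$ is weak convergence under the uniform norm. Outer probabilities are used where needed.

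\section{Uniform Asymptotic Theory}\label{sec:theory}

This section gives the order and the limit law of $u_T$. We use two assumptions.

\begin{assumption}\label{a1}
The density $f(y|x)$ is continuous in $y$ and bounded by a constant $\bar f$. The matrix $D(\tau)$ is positive definite for each $\tau\in\cT$.
\end{assumption}

Let $\beta_{\rm mix}(l)$ be the total variation distance between the joint law of $(y_t,x_t)_{t\le0}$ and $(y_t,x_t)_{t\ge l}$ and the product of their laws.

\begin{assumption}\label{a2}
One of the following holds.
\begin{enumerate}
\item[(a)] There are $a\in(1,\infty)$ and $\nu\in(2,\infty]$ with $1/a+2/\nu<1$ such that $\beta_{\rm mix}(l)\le Cl^{-a}$ and $\Pr(\|x_0\|>v)\le Cv^{-\nu}$, where $\nu=\infty$ means that $x_0$ is bounded. For all $j\ge1$, $\tau,\tau'\in\cT$ and $\delta>0$,
\begin{equation}\label{eq:pair}
\Pr\big(|e_0(\tau)|\le\delta\|x_0\|,\ |e_j(\tau')|\le\delta\|x_j\|\big)\le C\delta^2 .
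\end{equation}
In this case set $\kappa=(1+a/\nu)/(1+a)$.
\item[(b)] $\beta_{\rm mix}(l)$ decays geometrically and $\E\|x_0\|^4<\infty$. For all $j\ge1$, the pair $(y_0,y_j)$ has a density given $(x_0,x_j)$ that is bounded by $C$. In this case set $\kappa=1/4$.
\end{enumerate}
\end{assumption}

In case (a) we have $\kappa<1/2$, and $\kappa\le1/4$ is equivalent to $3/a+4/\nu\le1$. The exponent $\kappa$ is familiar from Fuk--Nagaev inequalities for mixing sequences \citep[Chapter 6]{Rio}. In both cases, $\kappa\le1/4$ implies $\E\|x_0\|^4<\infty$.

Assumption 3 of CGRVY implies our Assumptions~\ref{a1} and \ref{a2}(b). We do not need their Assumptions 1 and 2, their cross moments, or their conditions on the derivative and the lower bound of $f$. The density bound in (b) implies \eqref{eq:pair}, but it excludes lagged dependent variables, whereas \eqref{eq:pair} allows them. For example, suppose the density of $y_t$ given $x_t$ and the past is bounded, and $\E[\|x_j\|\mid y_0,x_0]\le C(|y_0|+\|x_0\|)$ for $j\ge1$. Conditioning twice then gives \eqref{eq:pair}.

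For $h:[0,1]\to\mathbb R^p$ with $h(0)=0$, and for $s\ge1$, define
\[
\|h\|_{[s]}=\sup_{0\le r_0<\dots<r_k\le1}\Big(\sum_{i=1}^k\|h(r_i)-h(r_{i-1})\|^s\Big)^{1/s}.
\]
Then $\|h\|_\infty\le\sv h\le\|h\|_{[1]}$. A seminorm $\cN$ on $\{h:\sv h<\infty\}$ is called \emph{admissible} if $\cN(h)\le C\sv h$. Let $\cH$ be the set of absolutely continuous $h$ with $h(0)=0$ and $\int_0^1\|\dot h(r)\|^2dr\le1$, and let $\cH_0=\{h\in\cH:h(1)=0\}$.

Let $G$ be the centered Gaussian process with covariance $(r_1\wedge r_2)\Lambda(\tau_1,\tau_2)$. Put $\widetilde G(r,\tau)=G(r,\tau)-rG(1,\tau)$ and $w(\tau)=D(\tau)^{-1}G(1,\tau)$. When $\kappa\le1/4$, define
\[
V(\tau,\xi)=\E\big[f(x_0'\beta_0(\tau)|x_0)\,|x_0'\xi|\,x_0x_0'\big],\qquad
Z=\sup_{\tau\in\cT}\|V(\tau,w(\tau))\|^{1/2}.
\]
The expectation is taken at fixed $\xi\in\mathbb R^p$, so $Z$ is random. Finally, let $\gamma_T=T^{-1/4}\sqrt{\log T}$.

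\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item $\sup_{\tau\in\cT}\sv{u_T(\cdot,\tau)}=O_p(\gamma_T+T^{\kappa-1/2})$.
\item If $\kappa\le1/4$, then for every admissible seminorm $\cN$,
\begin{equation}\label{eq:law}
\gamma_T^{-1}\sup_{\tau\in\cT}\cN(u_T(\cdot,\tau))
=\sup_{\tau\in\cT}\sup_{h\in\cH_0}\cN\big(V(\tau,w_T(\tau))^{1/2}h\big)+o_p(1).
\end{equation}
In particular,
\[
\gamma_T^{-1}\sup_{r,\tau}\|u_T(r,\tau)\|\overset d\to\frac Z2,\qquad
\gamma_T^{-1}\sup_{\tau}\sv{u_T(\cdot,\tau)}\overset d\to\frac Z{\sqrt2}.
\]
\item Jointly, $\widehat S([rT],\tau)\Rightarrow\widetilde G(r,\tau)$ in $\ell^\infty([0,1]\times\cT)$ and $w_T\Rightarrow w$ in $\ell^\infty(\cT)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $D(\tau)$ is positive definite, $\xi'V(\tau,\xi)\xi>0$ for $\xi\ne0$. Hence $Z>0$ almost surely, unless $\Lambda(\tau)=0$ for all $\tau$. Outside this degenerate case, $\gamma_T$ is the exact order of the remainder in every model covered by Theorem 3.1 of CGRVY.
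\end{remark}

\begin{remark}
The variation exponent $2$ cannot be lowered. Every jump of $u_T(\cdot,\tau)$ has norm at least $T^{-1/2}$, and the jumps add up to $\widehat S(T,\tau)-S(T,\tau)$. Thus $\|u_T(\cdot,\tau)\|_{[s]}\ge T^{1/(2s)-1/2}\|\widehat S(T,\tau)-S(T,\tau)\|^{1/s}$. For $s<2$ and $\Lambda(\tau)\neq0$, this exceeds $\gamma_T$ by a power of $T$.
\end{remark}

The next result shows that the second term in part 1, and hence the boundary $3/a+4/\nu=1$, is also sharp.

\begin{proposition}\label{prop:sharp}
Let $1/a+2/\nu<1<3/a+4/\nu$. There is a process satisfying Assumptions~\ref{a1} and \ref{a2}(a) with these $a$ and $\nu$ for which
\[
\lim_{\delta\downarrow0}\liminf_{T\to\infty}\Pr\Big(\sup_{r,\tau}\|u_T(r,\tau)\|\ge\delta T^{\kappa-1/2}\Big)=1 .
\]
\end{proposition}

Theorem~\ref{thm:main} needs no rate for the Bahadur remainder, because the nonlinear part of the expected score cancels from $u_T$. With a little more smoothness, the same proof extends the theorem of \citet{Kiefer} to the QR process.

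\begin{proposition}\label{prop:bahadur}
Let Assumptions~\ref{a1} and \ref{a2} hold with $\kappa\le1/4$, and suppose that $|f(y|x)-f(\tilde y|x)|\le C|y-\tilde y|^{1/2}$. Then
$\gamma_T^{-1}\sup_{\tau\in\cT}\|D(\tau)w_T(\tau)-S(T,\tau)\|\overset d\to Z$.
\end{proposition}

For $x_t=1$ we have $Z=\sup_\tau|G(1,\tau)|^{1/2}$, which is the form of Kiefer's limit.

\section{HAR Inference for All Bandwidths}\label{sec:har}

The fixed-b and fixed-K limits in Theorems 3.2 and 3.3 of CGRVY are derived from the convergence in part 3 of Theorem~\ref{thm:main}. They therefore remain valid under Assumptions~\ref{a1} and \ref{a2}. This section uses part 1 to let the smoothing parameter vary.

\begin{assumption}\label{a3}
The kernel $\cK$ is even, vanishes outside $[-1,1]$, and has $\cK(0)=1$. It is absolutely continuous on $\mathbb R$, with a derivative $\dot\cK$ of bounded variation.
\end{assumption}

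This covers the Bartlett, Parzen and Tukey--Hanning kernels. Take $\dot\cK$ right-continuous, and define the signed measure $\mu(dc)=c\,d\dot\cK(c)$ on $(0,1]$. By Fubini's theorem,
\begin{equation}\label{eq:mixture}
\cK(x)=\int(1-|x|/c)_+\,\mu(dc),\qquad\mu((0,1])=1,\qquad\int c^{-1}|\mu|(dc)<\infty .
\end{equation}
Extend a path $h$ to $\mathbb R$ by setting $h=0$ to the left of $0$ and $h=h(1)$ to the right of $1$. Writing $v^{\otimes2}=vv'$, define for $0<b\le1$
\[
B_b(h)=\frac1b\int_{\mathbb R}\{h(r+b)-h(r)\}^{\otimes2}dr,\qquad P(h,b)=\int B_{cb}(h)\,\mu(dc).
\]
Let $\Lambda_\infty(\tau,b)=P(\widetilde G(\cdot,\tau),b)$ for $b>0$, and $\Lambda_\infty(\tau,0)=\Lambda(\tau)$. For $b>0$, expanding the square gives the functionals in cases 2 and 3 of Theorem 3.2 of CGRVY.

Let $\overline\Lambda{}^{\rm KE}_M$ and $\overline\Lambda{}^{\rm OS}_K$ be the infeasible estimators in which $\widehat z_t(\tau)$ is replaced by the demeaned true score $z_t(\tau)-T^{-1}\sum_{s=1}^Tz_s(\tau)$.

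\begin{theorem}\label{thm:har}
Let Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item Uniformly in $\tau\in\cT$, $0<M\le T$ and $1\le K<T$,
\[
\big\|\widehat\Lambda^{\rm KE}_M(\tau)-\overline\Lambda{}^{\rm KE}_M(\tau)\big\|
+\big\|\widehat\Lambda^{\rm OS}_K(\tau)-\overline\Lambda{}^{\rm OS}_K(\tau)\big\|
=O_p(\gamma_T+T^{\kappa-1/2}).
\]
\item Let $M_T\to\infty$, however slowly, with $M_T=o(T)$. Jointly with $w_T\Rightarrow w$,
\[
\widehat\Lambda^{\rm KE}_{\max(bT,M_T)}(\tau)\Rightarrow\Lambda_\infty(\tau,b)\quad\text{in }\ell^\infty(\cT\times[0,1]),
\]
and the limit has continuous paths.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\widehat M\le T$ be any data-dependent bandwidth with $\widehat M\to_p\infty$ and $\widehat M/T\to_pb\in[0,1]$. Choose $M_T$ so that $\Pr(\widehat M\ge M_T)\to1$. Part 2 then gives $(w_T,\widehat\Lambda^{\rm KE}_{\widehat M})\Rightarrow(w,\Lambda_\infty(\cdot,b))$. The limits of the Wald and $t$ processes follow by continuous mapping, provided, as in CGRVY, that $D(\tau)$ is estimated uniformly consistently and the limiting variance is uniformly nonsingular. For $b=0$, the estimator is consistent uniformly in $\tau$, with no further restriction on the growth of the bandwidth.
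\end{remark}

\section{Conclusion}\label{sec:concl}

This paper has determined the optimal order of the remainder in the partial sum expansion of estimated QR scores, and its limit law whenever $\kappa\le1/4$. Measuring the remainder in square variation makes the theory of kernel variance estimation uniform in the bandwidth.

Two questions are left open. For finite $\nu$, Proposition~\ref{prop:sharp} proves optimality under \eqref{eq:pair}, and a better rate may be available under the stronger conditional density bound in Assumption~\ref{a2}(b). Also, we have not proved part 2 of Theorem~\ref{thm:har} for series estimators or for kernels with unbounded support.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs of Theorems and Propositions}

\subsection*{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Preliminaries.}
Under Assumption~\ref{a2}(a), for any event $\mathcal E$, $k\in\{1,2\}$ and $j\ge1$,
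\begin{equation}\label{eq:weak}
\E\|x_t\|^k\one_{\mathcal E}\le C\Pr(\mathcal E)^{1-k/\nu},\qquad
\Pr\Big(\sum_{t=1}^j\|x_t\|>jv\Big)\le(C/v)^\nu .
\end{equation}
The first bound follows by integrating the tail. The second follows from the first, applied with $k=1$ to the event in question. For $\nu=\infty$ it means that the probability is zero when $v>C$.

Let $F(\cdot|x)$ be the conditional distribution function of $y_t$, and let $\psi(\beta)=\E[x_0F(x_0'\beta|x_0)]$. By dominated convergence $\psi$ is continuously differentiable. Its Jacobian is positive semidefinite everywhere and equals $D(\tau)$ at $\beta_0(\tau)$. Hence $\beta_0(\tau)$ is the only solution of $\psi(\beta)=\tau\E x_0$. By the inverse function theorem, $\beta_0$ is Lipschitz on $\cT$. It follows that $D$ is continuous and that its smallest eigenvalue is bounded away from zero.

Fix $\varrho>0$, and let $\Delta=\{\xi:\|\xi\|\le\varrho\}$ and $\Theta=\cT\times\Delta\times\Delta$. For $\theta=(\tau,\xi_1,\xi_2)\in\Theta$ define
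\begin{align*}
g_t(\theta)&=x_t\big\{\one(e_t(\tau)\le x_t'\xi_1/\sqrt T)-\one(e_t(\tau)\le x_t'\xi_2/\sqrt T)\big\},\\
R(r,\theta)&=\sum_{t=1}^{[rT]}g_t(\theta)-rT\,\E g_0(\theta).
\end{align*}
We write $R(\theta)$ for the path $R(\cdot,\theta)$, and $V_\theta=V(\tau,\xi_1-\xi_2)$. Each $f(\cdot|x)$ is uniformly continuous on compact sets. Dominated convergence therefore gives, uniformly on $\Theta$,
\begin{equation}\label{eq:local}
\sqrt T\,\E g_0(\theta)\to D(\tau)(\xi_1-\xi_2)\qquad\text{and, if }\kappa\le1/4,\qquad\sqrt T\,\E g_0(\theta)^{\otimes2}\to V_\theta .
\end{equation}
In the latter case $V$ is continuous, and Lipschitz in $\xi$. With $\delta_T=(\varrho+1)/\sqrt T$ we have the envelope
\[
\|g_t(\theta)\|\le\bar g_t(\tau):=\|x_t\|\one(|e_t(\tau)|\le\delta_T\|x_t\|),\qquad
\Pr(\bar g_t(\tau)\ne0\mid x_t)\le2\bar f\delta_T\|x_t\| .
\]

\medskip\noindent\textbf{Blocks.}
Let $q=\lceil T^{1/(1+a)}\rceil$ in case (a), and $q=\lceil C_1\log T\rceil$ with $C_1$ large in case (b). Let $\ell=\ell_T\to\infty$ be integers with $\ell=O((\log T)^{1/4})$. In case (b), require also that $\ell\,\E\|x_0\|^4\one(\|x_0\|>T^{1/8})\to0$. Put $m=\ell q$ and $n=[T/m]$.

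Divide $\{1,\dots,T\}$ into $n$ consecutive cells of length $m$ and one shorter final cell. For $i\le n$, cell $i$ consists of a long block $\mathcal I_i^1$, its first $m-q$ dates, and a short block $\mathcal I_i^2$, its last $q$ dates. For large $T$, blocks of the same type are at least $q$ dates apart. Their joint law is thus within $n\beta_{\rm mix}(q)=o(1)$ of the product law in total variation \citep[Lemma 4.1]{Yu}. To show that an event involving blocks of one type has probability tending to one, we may therefore treat these blocks as independent, and we do so below.

For $\iota=1,2$ define
\[
A_i^\iota(\tau)=\sum_{t\in\mathcal I_i^\iota}\bar g_t(\tau),\qquad
X_i^\iota(\theta)=\sum_{t\in\mathcal I_i^\iota}g_t(\theta),\qquad
\Xi=\max_{i\le n+1}\sup_{\tau}\sum_{t\in\text{cell }i}\bar g_t(\tau).
\]
We omit $\iota$, $\tau$ and $\theta$ when they are clear. Let $\bar\kappa=\max(\kappa,1/4)$ and $d_T=\sqrt T\gamma_T$.

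\begin{lemma}\label{lem:mom}
There is $\alpha>0$ such that, with $c_T=T^{\bar\kappa-\alpha}$ and $\Gamma_T=T^{2\bar\kappa-4\alpha}$, the following hold uniformly in $\tau,\tau'$ and $j\ge1$.
\begin{enumerate}
\item[(i)] $Tm\,\E\bar g_0(\tau)\bar g_j(\tau')$, $n(\E A_i)^2$ and $n\E A_i^2\one(A_i>c_T)$ are all $O(\Gamma_T)$.
\item[(ii)] If $\kappa\le1/4$, then $n\E A_i^2=O(\sqrt T)$ and $\Xi=o_p(d_T)$.
\item[(iii)] If $\kappa>1/4$, then $n\E A_i^2=O(\Gamma_T)$ and $\Xi=O_p(\ell T^\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), \eqref{eq:pair} and \eqref{eq:weak} give $\E\bar g_0\bar g_j\le CT^{-1+2/\nu}$. Hence
\[
Tm\,\E\bar g_0\bar g_j\le CmT^{2/\nu}\le C\ell\,T^{2\kappa-(1-2/\nu)/(1+a)} .
\]
In case (b), $Tm\,\E\bar g_0\bar g_j\le Cm\,\E\|x_0\|^2\|x_j\|^2\le Cm$. Since $\E\bar g_0\le CT^{-1/2}$, we also have $n(\E A_i)^2\le Cm$. All these are $O(\Gamma_T)$ for small $\alpha$.

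If $\kappa\le1/4$, the fourth moment gives, for $v>0$,
\begin{equation}\label{eq:diag}
T\E\bar g_0^2\le C\sqrt T,\qquad T\E\bar g_0^2\one(\|x_0\|\ge v)\le C\sqrt T/v .
\end{equation}
If $\kappa>1/4$, then $2<4-4\kappa<\min(3,\nu)$, because $\kappa>1/\nu$. Choose $s$ between the last two numbers. Using $\min(1,y)\le y^{s-2}$, we get $T\E\bar g_0^2\le CT^{2-s/2}\E\|x_0\|^s=O(\Gamma_T)$ for small $\alpha$. Expanding the square now proves the bounds on $n\E A_i^2$.

For nonnegative numbers $v_t$ with sum $A$,
\begin{equation}\label{eq:either}
\text{either}\quad A\le2\max_tv_t\quad\text{or}\quad A^2\le2\sum_{t\ne t'}v_tv_{t'} .
\end{equation}
Thus $A_i^2\one(A_i>c_T)\le4\sum_t\bar g_t^2\one(\|x_t\|>c_T/2)+2\sum_{t\ne t'}\bar g_t\bar g_{t'}$, with sums over the block. The preceding bounds, with $\alpha\le1/20$, complete the proof of (i).

It remains to bound $\Xi$. In case (a), \eqref{eq:weak} and a union bound give $\Xi=O_p(mn^{1/\nu})=O_p(\ell T^\kappa)$. This is $o_p(d_T)$ when $\kappa\le1/4$.

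In case (b), dates with $\|x_t\|\le T^{1/8}$ contribute at most $mT^{1/8}$ to $\Xi$. Apply \eqref{eq:either} in each cell to $v_t(\tau)=\bar g_t(\tau)\one(\|x_t\|>T^{1/8})$, and note that $\max_{t\le T}\|x_t\|=o_p(T^{1/4})$. Because $\beta_0$ is Lipschitz, the supremum over $\tau$ is bounded by a maximum over $O(\sqrt T)$ levels with $\delta_T$ doubled. The conditional density bound then gives
\[
\E\max_i\sup_\tau\sum_{t\ne t'\in\text{cell }i}v_t(\tau)v_{t'}(\tau)
\le C\sqrt T\,m\,\E\|x_0\|^4\one(\|x_0\|>T^{1/8})=o(d_T^2).\qedhere
\]
\end{proof}

Let $\chi_i$ be the continuous function that equals $0$ up to $(i-1)m/T$, equals $1$ from $im/T$ on, and is linear in between. Define the polygons
\[
R^\iota(\theta)=\sum_{i=1}^n\chi_i\,\zeta_i^\iota(\theta),\qquad
\zeta_i^\iota=X_i^\iota\one(A_i^\iota\le c_T)-\E X_i^\iota\one(A_i^\iota\le c_T).
\]
Let $\Theta_T\subset\Theta$ be any nonrandom $T^{-2}$-net whose size is polynomial in $T$, and let $\theta^\circ$ be a point of $\Theta_T$ nearest to $\theta$. The net can have $O(T^{4p+2})$ points, and polynomially many prescribed points can be added to it.

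\begin{lemma}\label{lem:red}
Uniformly in $\theta\in\Theta$,
\[
\sv{R(\theta)-R^1(\theta^\circ)-R^2(\theta^\circ)}+\sum_{t=1}^T\|x_t\|\one\big(e_t(\tau)=x_t'\xi_1/\sqrt T\big)=O_p(\Xi+T^{\bar\kappa}).
\]
\end{lemma}

\begin{proof}
We use a counting bound. If independent events have probabilities summing to at most $CT^{-c}$, with $c>0$, then $k_0$ or more of them occur with probability at most $(CT^{-c})^{k_0}$. For a large constant $k_0$, this is $o(1/|\Theta_T|)$.

\emph{Discretization.} For $k=1,2$, the vectors $\beta_0(\tau)+\xi_k/\sqrt T$ and $\beta_0(\tau^\circ)+\xi_k^\circ/\sqrt T$ differ by at most $C_0T^{-2}$. Call $t$ critical for $\theta^\circ$ if $|e_t(\tau^\circ)-x_t'\xi_k^\circ/\sqrt T|\le C_0T^{-2}\|x_t\|$ for some $k$. At a noncritical date, $g_t(\theta)=g_t(\theta^\circ)$ and $e_t(\tau)\ne x_t'\xi_1/\sqrt T$. At a critical date, $\bar g_t(\tau^\circ)=\|x_t\|$ for large $T$.

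A given date is critical with probability $O(T^{-2})$. By the counting bound, with probability tending to one, the critical dates of every $\theta^\circ$ lie in at most $2k_0+1$ cells. Their sum of $\|x_t\|$ is then at most $(2k_0+1)\Xi$. Also, $T\|\E g_0(\theta)-\E g_0(\theta^\circ)\|=O(1/T)$. This bounds the second term in the lemma, and also $\|R(\theta)-R(\theta^\circ)\|_{[1]}$.

\emph{Points of the net.} Let $\theta\in\Theta_T$. The final cell contributes to $R(\theta)$ a path of total variation at most $\Xi+m\E\bar g_0=\Xi+O(1)$. Let $X_i(r)$ be the sum of $g_t(\theta)$ over the dates $t\le rT$ in block $i$. Apart from the final cell, $R-R^1-R^2$ is the sum over $\iota$ of
\[
\sum_i\one(A_i>c_T)X_i(r)-\sum_i\chi_i(r)\E X_i\one(A_i>c_T)+\sum_i\one(A_i\le c_T)\{X_i(r)-\chi_i(r)X_i\}.
\]
By Lemma~\ref{lem:mom}, $n\Pr(A_i>c_T)=O(T^{-2\alpha})$. So, with probability tending to one, the first sum has total variation at most $k_0\Xi$ for all $\theta\in\Theta_T$. The second has total variation $O(\Gamma_T/c_T)=O(T^{\bar\kappa})$.

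The terms of the third sum vanish outside disjoint open intervals, so any increment of the sum involves at most two of them. Term $i$ has total variation at most $2A_i\one(A_i\le c_T)$. Hence the squared $\sv{\cdot}$-norm of the sum is at most $8\sum_iA_i^2\one(A_i\le c_T)$. For independent $Y_i\in[0,1]$, the bound $\E e^{Y_i}\le e^{2\E Y_i}$ gives $\Pr(\sum Y_i>2\sum\E Y_i+y)\le e^{-y}$. Therefore, with probability tending to one,
\[
\max_{\theta\in\Theta_T}\sum_iA_i^2\one(A_i\le c_T)\le2\sup_\tau n\E A_i^2+Cc_T^2\log T=O(T^{2\bar\kappa}).\qedhere
\]
\end{proof}

For an admissible $\cN$ and a positive semidefinite matrix $V$, put $\sigma_\cN(V)=\sup_{h\in\cH}\cN(V^{1/2}h)$. Since $\|h\|_{[1]}\le1$ on $\cH$, this is a Lipschitz function of $V^{1/2}$.

\begin{lemma}\label{lem:upper}
If $\kappa>1/4$, then $\sup_\theta\sv{R(\theta)}=O_p(\ell T^\kappa)$. If $\kappa\le1/4$, then for every admissible $\cN$,
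\begin{align}
\sup_{\theta\in\Theta}\big\{d_T^{-1}\sv{R(\theta)}-C\|\xi_1-\xi_2\|^{1/2}\big\}&\le o_p(1),\label{eq:modulus}\\
\sup_{\tau\in\cT,\,\xi\in\Delta}\big\{d_T^{-1}\cN(R(\tau,\xi,0))-\sigma_\cN(V(\tau,\xi))\big\}&\le o_p(1).\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
We use Theorem 1.1(c) of \citet{KR}. Let $Y=\sup_s\sum_is^i(\zeta_i)$, where the $\zeta_i$ are independent, $s$ ranges over a countable set, $\E s^i(\zeta_i)=0$ and $|s^i|\le U$. Let $\sigma^2$ be the supremum of the variances of the sums. The theorem gives $\Pr(Y\ge\E Y+x)\le\exp\{-x^2/(2\sigma^2+4U\E Y+3Ux)\}$ for $x>0$. It follows that, for $y>0$,
\begin{equation}\label{eq:KR}
\Pr\big(Y\ge2\E Y+\sigma\sqrt{2y}+4Uy\big)\le e^{-y}.
\end{equation}

Take $Y=\cN(R^\iota(\theta))$. On the finite-dimensional space of polygons $\sum_i\chi_iv_i$, the seminorm $\cN$ is the supremum of countably many linear functionals $L$ with $|L|\le\cN$. So \eqref{eq:KR} applies with $U=Cc_T$. By Lemma~\ref{lem:sqvar}, $\E Y\le C(\log T)^{1/4}(n\E A_i^2)^{1/2}$.

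Let $\Sigma^\iota=(T/m)\Var\zeta_1^\iota(\theta)$ and $\cH_T=\{\sqrt{m/T}\sum_i\chi_iv_i:\sum_i\|v_i\|^2\le1\}\subset\cH$. Write $L(\chi_iv)=l_i'v$. By the Cauchy--Schwarz inequality and its equality case,
\begin{equation}\label{eq:weakvar}
\Var L(R^\iota(\theta))=\frac mT\sum_il_i'\Sigma^\iota l_i=\sup_{h\in\cH_T}L\big((\Sigma^\iota)^{1/2}h\big)^2 .
\end{equation}
Thus $\sigma\le\sigma_\cN(\Sigma^\iota)\le C(n\E A_i^2)^{1/2}$.

If $\kappa>1/4$, take $\cN=\sv\cdot$ and $y=C\log T$. Every term of the threshold in \eqref{eq:KR} is then $o(T^\kappa)$. A union bound over $\Theta_T$ and Lemma~\ref{lem:red} prove the first claim.

Now let $\kappa\le1/4$. By Lemma~\ref{lem:mom}(i), the cross products, the truncation and the centering contribute $O(\Gamma_T)=o(\sqrt T)$ to $\Sigma^\iota$. Since $q/m\to0$, \eqref{eq:local} gives
\begin{equation}\label{eq:Sigma}
\Sigma^1/\sqrt T\to V_\theta,\qquad\Sigma^2/\sqrt T\to0,\qquad\text{uniformly on }\Theta .
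\end{equation}
Let $\Theta'\subset\Theta_T$ have $O(T^\varsigma)$ points, and take $y=\varsigma\log T+\log\log T$. Then $\E Y+Uy=o(d_T)$. A union bound shows that
\begin{equation}\label{eq:union}
\max_{\theta\in\Theta'}\big\{d_T^{-1}\cN(R^1(\theta))-\sqrt{2\varsigma}\,\sigma_\cN(V_\theta)\big\}\le o_p(1),\qquad
\max_{\theta\in\Theta'}\cN(R^2(\theta))=o_p(d_T).
\end{equation}
Taking $\Theta'=\Theta_T$ and using Lemma~\ref{lem:red} and $\|V_\theta\|\le C\|\xi_1-\xi_2\|$ proves \eqref{eq:modulus}.

For \eqref{eq:upper} we use these results with $\varrho+1$ in place of $\varrho$. Choose $O(\sqrt T)$ equally spaced levels $\tau_j$, so close that for every $\tau$ and the nearest $\tau_j$ the vector $v=\sqrt T\{\beta_0(\tau)-\beta_0(\tau_j)\}$ has $\|v\|\le1$. Then $R(\tau,\xi,0)=R(\tau_j,\xi+v,v)$ exactly. Round $\xi+v$ and $v$ to points $\xi_1$ and $\xi_2$ of a fixed finite $\eta$-net of the ball of radius $\varrho+1$. This gives
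\[
R(\tau,\xi,0)=R(\tau_j,\xi_1,\xi_2)+R(\tau_j,\xi+v,\xi_1)+R(\tau_j,\xi_2,v).
\]
Lemma~\ref{lem:red} and \eqref{eq:union} with $\varsigma=1/2$ apply to the first term. By \eqref{eq:modulus}, the other two have norm at most $(C\sqrt\eta+o_p(1))d_T$. Since $\sigma_\cN(V(\cdot,\cdot))$ is uniformly continuous on compact sets, letting $\eta\downarrow0$ proves \eqref{eq:upper}.
\end{proof}

The matching lower bound uses a truncated second-moment argument of the kind used in signal detection, for example by \citet{DS}.

\begin{lemma}\label{lem:lower}
Let $\kappa\le1/4$. Fix an admissible $\cN$, a vector $\xi\in\Delta$, an interval $I\subset\cT$ of positive length, and $\tau_0\in I$. Then
\[
d_T^{-1}\sup_{\tau\in I}\cN(R(\tau,\xi,0))\ge\sigma_\cN(V(\tau_0,\xi))-o_p(1).
\]
\end{lemma}

\begin{proof}
We may assume $\sigma_\cN(V(\tau_0,\xi))>0$, and we fix a smaller number $s>0$. By the Hahn--Banach theorem there are $h\in\cH$ and a linear $L$ with $|L|\le\cN$ and $L(V(\tau_0,\xi)^{1/2}h)>s$. The polygons interpolating $h$ at the points $im/T$, $i\le n$, belong to $\cH_T$ and converge to $h$ in total variation. After shrinking $I$, \eqref{eq:weakvar} and \eqref{eq:Sigma} therefore give $\Var L(R^1(\tau,\xi,0))\ge s^2\sqrt T$ for all $\tau\in I$ and large $T$.

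Fix $\varsigma\in(0,1/2)$ and take $J=[T^\varsigma]$ equally spaced levels $\tau_j\in I$. Add the points $(\tau_j,\xi,0)$ to $\Theta_T$. Let $Y_j$ be $L(R^1(\tau_j,\xi,0))$ divided by its standard deviation. It is a sum of independent centered terms bounded by $CT^{-\alpha}$.

If $\bar g_0(\tau_j)\bar g_0(\tau_k)\ne0$ with $j\ne k$, then
\[
|\tau_j-\tau_k|\le\bar f\,|x_0'\{\beta_0(\tau_j)-\beta_0(\tau_k)\}|\le2\bar f\delta_T\|x_0\| ,
\]
so that $\|x_0\|\ge T^{1/2-\varsigma}/C$. By \eqref{eq:diag} and Lemma~\ref{lem:mom}(i),
\[
|\Cov(Y_j,Y_k)|\le\frac{Cn}{\sqrt T}\big\{\E A_1(\tau_j)A_1(\tau_k)+\E A_1(\tau_j)\,\E A_1(\tau_k)\big\}\le C(T^{\varsigma-1/2}+T^{-4\alpha}).
\]
A sum $Y$ of independent centered terms bounded by $U\le1$ satisfies $\log\E e^Y=\frac12\Var(Y)\{1+O(U)\}$. Hence, uniformly for $j\ne k$ and $|\lambda_1|+|\lambda_2|\le C\sqrt{\log T}$,
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda_1Y_j+\lambda_2Y_k}=(\lambda_1^2+\lambda_2^2)/2+o(1).
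\end{equation}

Fix $\eta\in(0,1)$. Put $\lambda=\{2\varsigma\log T/(1+3\eta)\}^{1/2}$ and $Q_j=e^{\lambda Y_j-\lambda^2/2}\one(|Y_j-\lambda|\le\eta\lambda)$. By \eqref{eq:mgf} at $\lambda_1=(1\pm\eta)\lambda$ and $\lambda_2=0$,
\[
\E e^{\lambda Y_j-\lambda^2/2}\one(|Y_j-\lambda|>\eta\lambda)\le2e^{-\eta^2\lambda^2/2+o(1)} .
\]
Thus $\E Q_j\to1$ uniformly in $j$. Again by \eqref{eq:mgf}, $\E Q_jQ_k\le1+o(1)$ for $j\ne k$. Moreover $\E Q_j^2\le e^{(1/2+\eta)\lambda^2}\E Q_j=o(J)$. It follows that $J^{-1}\sum_jQ_j\to1$ in mean square. So $\max_jY_j\ge(1-\eta)\lambda$ with probability tending to one. Lemma~\ref{lem:red} and the second part of \eqref{eq:union} yield
\[
d_T^{-1}\max_j\cN(R(\tau_j,\xi,0))\ge s(1-\eta)\sqrt{2\varsigma/(1+3\eta)}-o_p(1).
\]
Let $\eta\downarrow0$, $\varsigma\uparrow1/2$ and $s\uparrow\sigma_\cN(V(\tau_0,\xi))$.
\end{proof}

\noindent\textbf{Completion of the proof.}
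Let $S_\xi(\tau)=S(T,\tau)-T^{-1/2}\sum_{t=1}^Tg_t(\tau,\xi,0)$. By \eqref{eq:local} and Lemma~\ref{lem:upper}, uniformly on $\cT\times\Delta$,
\begin{equation}\label{eq:lin}
S_\xi(\tau)=S(T,\tau)-D(\tau)\xi+o_p(1).
\end{equation}
By Lemma~\ref{lem:fclt}, $\sup_\tau\|S(T,\tau)\|=O_p(1)$. So for large $\varrho$, with limiting probability as close to one as desired, $\xi'S_\xi(\tau)<0$ for all $\tau$ and all $\|\xi\|=\varrho$. The vector $-\sqrt TS_\xi(\tau)$ is a subgradient of the convex QR objective at $\beta_0(\tau)+\xi/\sqrt T$. On this event every minimizer therefore has $w_T(\tau)\in\Delta$, and we work on it from now on.

The subgradient condition at the minimum gives $\|\sum_t\widehat z_t(\tau)\|\le\sum_t\|x_t\|\one(\widehat e_t(\tau)=0)$. By Lemma~\ref{lem:red},
\begin{equation}\label{eq:foc}
\sqrt T\sup_\tau\|\widehat S(T,\tau)\|=O_p(\Xi+T^{\bar\kappa}).
\end{equation}
Let $\widehat\theta=(\tau,w_T(\tau),0)$, so that $\widehat z_t(\tau)=z_t(\tau)-g_t(\widehat\theta)$. The centering of $R$ is linear in $r$, and we obtain the exact identity
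\begin{equation}\label{eq:identity}
\sqrt Tu_T(r,\tau)=-\{R(r,\widehat\theta)-rR(1,\widehat\theta)\}+r\sqrt T\,\widehat S(T,\tau).
\end{equation}

For $\kappa\le1/4$, part 1 follows from \eqref{eq:modulus}, \eqref{eq:foc} and \eqref{eq:identity}. For $\kappa>1/4$ we get $\sup_\tau\sv{u_T(\cdot,\tau)}=O_p(\ell T^{\kappa-1/2})$. The left side does not involve $\ell$, which may diverge arbitrarily slowly, so the factor $\ell$ can be dropped.

By \eqref{eq:lin} and \eqref{eq:foc}, $w_T(\tau)=D(\tau)^{-1}S(T,\tau)+o_p(1)$ uniformly. Together with part 1 and Lemma~\ref{lem:fclt}, this proves part 3.

For part 2 we first show that, for every admissible $\cN$,
\begin{equation}\label{eq:key}
d_T^{-1}\sup_\tau\cN(R(\widehat\theta))=\sup_\tau\sigma_\cN\big(V(\tau,w_T(\tau))\big)+o_p(1).
\end{equation}
The upper bound is \eqref{eq:upper}. For the lower bound, fix $\eta>0$. Since $w$ is continuous, we can partition $\cT$ into finitely many intervals of length at most $\eta$ such that, with probability at least $1-\eta$ for large $T$, the oscillation of $w_T$ on each is at most $\eta$. Lemma~\ref{lem:lower} holds simultaneously for these intervals, with $\tau_0$ the midpoint, and for all $\xi$ in a finite $\eta$-net of $\Delta$. On each interval, $w_T$ stays within $2\eta$ of one such $\xi$. By \eqref{eq:modulus}, replacing $\xi$ by $w_T(\tau)$ changes $d_T^{-1}\cN(R(\tau,\xi,0))$ by at most $C\sqrt\eta+o_p(1)$. Uniform continuity of $\sigma_\cN(V(\cdot,\cdot))$ and $\eta\downarrow0$ give \eqref{eq:key}.

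Let $(\Pi h)(r)=h(r)-rh(1)$. The seminorm $\cN\circ\Pi$ is admissible and $\Pi\cH=\cH_0$. Applying \eqref{eq:key} to $\cN\circ\Pi$, and using \eqref{eq:foc} and \eqref{eq:identity}, proves \eqref{eq:law}.

Finally, for $h\in\cH_0$ the closed curve $V^{1/2}h$ has length at most $\|V\|^{1/2}$, and hence diameter at most $\|V\|^{1/2}/2$. Therefore $\|V^{1/2}h\|_\infty\le\|V\|^{1/2}/2$ and $\sv{V^{1/2}h}^2\le\|V\|/2$. Both bounds are attained by $h(r)=\min(r,1-r)v$, with $v$ a leading unit eigenvector of $V$. The two limits follow from part 3 by continuous mapping.\qed

\subsection*{Proof of Proposition~\ref{prop:sharp}}

The construction uses long spells of nearly equal values, as do the Markov chain examples of \citet{DMR}. We spread each spell just enough to keep \eqref{eq:pair}. Because $a(1-2/\nu)>1$, we can choose $\varsigma$ with
\[
(1+a)/2-a/\nu<\varsigma<a(1-2/\nu).
\]
Let $L_s$, $\Upsilon_s$ and $\upsilon_s$, $s\in\mathbb Z$, be mutually independent. Here $\Upsilon_s$ and $\upsilon_s$ are uniform on $[0,1]$, and $\Pr(L_s=l)\propto l^{-a-2}$ for $l\ge1$. Spell $s$ covers the dates $s,\dots,s+L_s-1$. Each date $t$ is covered by at least one spell and, almost surely, by finitely many. Let $o(t)$ be the longest of them, taking the earliest in case of ties, and let $l_t=L_{o(t)}$. Define
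\[
U_t=\Upsilon_{o(t)}+l_t^{-\varsigma}\upsilon_t\pmod 1 ,
\]
and let $y_t$ be the standard normal quantile at $U_t$. Put $x_t=(1,l_t^{a/\nu})'$ if $\nu<\infty$, and $x_t=1$ if $\nu=\infty$.

\emph{The assumptions.} Given all spell lengths, each $U_t$ is uniform. So $y_t$ is standard normal and independent of $x_t$, and Assumption~\ref{a1} holds. The data at dates $t\ge l$ coincide with those built from the spells $s\ge1$ alone, unless a spell $s\le0$ covers date $l$. Hence $\beta_{\rm mix}(l)\le2\sum_{k\ge l}\Pr(L_0>k)\le Cl^{-a}$. Next, $\Pr(l_0=l)\le l\Pr(L_0=l)$. This gives the tail bound on $x_0$, and also $\E\|x_0\|^2l_0^\varsigma<\infty$.

Given the lengths, $(U_0,U_j)$ has density $1$ if $o(0)\ne o(j)$. Otherwise it has density at most $l_0^\varsigma$, and $x_j=x_0$. This proves \eqref{eq:pair}. In the first case $z_0(\tau)$ and $z_j(\tau)$ are conditionally uncorrelated. In the second they are i.i.d.\ given the lengths and $\Upsilon_{o(0)}$. All autocovariances of $z_t(\tau)$ are thus positive semidefinite, and $\Lambda(\tau)$ is positive definite.

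\emph{The lower bound.} Fix $\varepsilon>0$. By part 3 of Theorem~\ref{thm:main}, there are $\varrho$ and an interval $I\subset\cT$ around $1/2$ such that the following holds with probability at least $1-\varepsilon$ for large $T$. On $I$ we have $\|w_T\|\le\varrho$, and the last coordinate of $w_T$ has constant sign and modulus at least $1/\varrho$.

Let $k=\lceil\eta T^{1/(1+a)}\rceil$. Count the $s\in[1,T/2]$ with $k\le L_s\le2k$ and $\Upsilon_s$ in the middle third of $I$. The count is binomial with mean of order $\eta^{-1-a}$. For small $\eta$ such an $s$ therefore exists with probability at least $1-\varepsilon$. The probability that any such spell overlaps another spell of length at least $k$ is at most
\[
T\Pr(L_0\ge k)\,\E\big[(L_0+2k)\one(L_0\ge k)\big]=O(k^{-a}).
\]
We may thus assume that $o(t)=s$ at every date of the spell. These dates share one regressor value $x^*$.

Put $\tau_-=\Upsilon_s$ and $\tau_+=\Upsilon_s+L_s^{-\varsigma}$. Both lie in $I$ for large $T$, and throughout the spell
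\[
0<e_t(\tau_-)\le Ck^{-\varsigma},\qquad-Ck^{-\varsigma}\le e_t(\tau_+)<0 .
\]
The two numbers $x^{*\prime}w_T(\tau_\pm)/\sqrt T$ have the same sign and modulus at least $k^{a/\nu}/(2\varrho\sqrt T)$. By the choice of $\varsigma$, this is of larger order than $k^{-\varsigma}$. If the sign is positive, $\widehat z_t(\tau_-)-z_t(\tau_-)=-x^*$ throughout the spell. If it is negative, $\widehat z_t(\tau_+)-z_t(\tau_+)=x^*$ throughout the spell. At the corresponding level, the increment of $u_T$ across the spell has norm at least
\[
L_s\|x^*\|/\sqrt T-L_s\sup_\tau\|S(T,\tau)\|/T\ge\eta^{1+a/\nu}T^{\kappa-1/2}\{1-o_p(1)\}.
\]
Since $\varepsilon$ is arbitrary, the proposition follows.\qed

\subsection*{Proof of Proposition~\ref{prop:bahadur}}

The H\"older condition gives $\|\sqrt T\,\E g_0(\tau,\xi,0)-D(\tau)\xi\|\le CT^{-1/4}\E\|x_0\|^{5/2}$ on $\cT\times\Delta$. With \eqref{eq:foc}, this shows that $S(T,\tau)-D(\tau)w_T(\tau)=T^{-1/2}R(1,\widehat\theta)+o_p(\gamma_T)$ uniformly. Apply \eqref{eq:key} with $\cN(h)=\|h(1)\|$, for which $\sigma_\cN(V)=\|V\|^{1/2}$.\qed

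\subsection*{Proof of Theorem~\ref{thm:har}}

For $0<b\le1$ define the seminorm $|h|_b=\{\operatorname{tr}B_b(h)\}^{1/2}$. Splitting the integral into pieces of length $b$ gives
\begin{equation}\label{eq:dom}
|h|_b^2=\frac1b\int_0^b\sum_{k\in\mathbb Z}\|h(r+(k+1)b)-h(r+kb)\|^2dr\le\sv h^2 .
\end{equation}
We also have $|h|_b^2\le8\|h\|_\infty^2/b$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\|B_b(h+\tilde h)-B_b(h)\|\le2|h|_b|\tilde h|_b+|\tilde h|_b^2 .
\end{equation}
If $h(r)=T^{-1/2}\sum_{t=1}^{[rT]}v_t$, direct integration gives
\begin{equation}\label{eq:bart}
B_b(h)=\frac1T\sum_{t,s=1}^T\Big(1-\frac{|t-s|}{bT}\Big)_+v_tv_s' .
\end{equation}
Write $S_\tau$ and $\widehat S_\tau$ for the paths $r\mapsto S([rT],\tau)$ and $r\mapsto\widehat S([rT],\tau)$. By \eqref{eq:mixture} and \eqref{eq:bart}, $\widehat\Lambda^{\rm KE}_{bT}(\tau)=P(\widehat S_\tau,b)$.

By \eqref{eq:u} and \eqref{eq:dom}, $|\widehat S_\tau-S_\tau|_b\le\sqrt b\,\|S(T,\tau)\|+\sv{u_T(\cdot,\tau)}$. In view of Theorem~\ref{thm:main} and \eqref{eq:CS}, both conclusions of Lemma~\ref{lem:oracle} therefore hold with $\widehat S_\tau$ in place of $S_\tau$.

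\emph{Part 1.} The partial sum path of the demeaned true scores differs from $\widehat S_\tau$ by $u_T([rT]/T,\tau)$. By \eqref{eq:dom}, the $|\cdot|_b$-seminorm of this difference is at most $\sv{u_T(\cdot,\tau)}$ for every $b$. The kernel bound follows from \eqref{eq:CS}, from $\sup_{b,\tau}|\widehat S_\tau|_b=O_p(1)$, and from integration against $|\mu|$.

For the series estimator, let $h$ be as in \eqref{eq:bart}, let $\Phi^k$ be computed from the $v_t$, and put $M=[T/K]$. The moving sums of $M$ consecutive $v_t$ are supported on fewer than $2T$ dates. Parseval's identity modulo $2T$ gives, with $\omega_k=\pi k/T$,
\[
|h|_{M/T}^2\ge\frac1{2T^2M}\sum_{k=1}^K\frac{\sin^2(M\omega_k/2)}{\sin^2(\omega_k/2)}\Big\|\sum_{t=1}^Te^{\mathrm i\omega_kt}v_t\Big\|^2\ge\frac1{2\pi^2K}\sum_{k=1}^K\|\Phi^k\|^2 .
\]
In the last step the ratio of sines is at least $4M^2/\pi^2$, the squared norm is at least $T\|\Phi^k\|^2/2$, and $M\ge T/(2K)$. So \eqref{eq:CS} holds for the OS quadratic form with an extra factor $2\pi^2$, and the same argument applies.

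\emph{Part 2.} Fix $\eta>0$. By \eqref{eq:mixture} and \eqref{eq:CS}, the map $h\mapsto P(h,b)$ is Lipschitz on bounded sets in the uniform norm, uniformly in $b\ge\eta$. Part 3 of Theorem~\ref{thm:main} thus gives the joint convergence on $\cT\times[\eta,1]$. The limit is continuous there by dominated convergence.

For small $b$, split $\mu$ at a point $c_0>0$. The range $c<c_0$ contributes $|\mu|((0,c_0))\,O_p(1)$ to $P(\widehat S_\tau,b)-\Lambda(\tau)$. For $c\ge c_0$ and $M_T/T\le b\le\eta$, we have $1/(\eta T)\le cb\le\eta$ for large $T$. Applying Lemma~\ref{lem:oracle} to $\widehat S_\tau$ and then letting $c_0\downarrow0$, we get for every $\varepsilon>0$
\[
\lim_{\eta\downarrow0}\limsup_{T\to\infty}\Pr\Big(\sup_{M_T/T\le b\le\eta}\sup_\tau\|P(\widehat S_\tau,b)-\Lambda(\tau)\|>\varepsilon\Big)=0 .
\]
Apply the portmanteau theorem on $\cT\times[\eta',\eta]$ and let $\eta'\downarrow0$. This shows that $\sup_{b\le\eta,\tau}\|\Lambda_\infty(\tau,b)-\Lambda(\tau)\|\to0$ in probability as $\eta\downarrow0$, and hence almost surely by monotonicity. So the limit is continuous at $b=0$. Both the estimator and its limit can now be replaced by $\Lambda(\tau)$ on $\{b<\eta\}$, with errors that vanish in probability as $\eta\downarrow0$. This gives the convergence on $\cT\times[0,1]$.\qed

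\section{Auxiliary Lemmas}

The first lemma concerns the true scores. Its first assertion also follows from \citet{AY} and Theorem 2 of \citet{DKMW}. We include a proof because the tail bound is needed too. The argument adapts the inequalities of Ottaviani and Hoffmann-J\o rgensen to mixing data, as \citet{Bucher} did for the former. Let $W_k=\sup_\tau\|\sum_{t=1}^kz_t(\tau)\|$ and $W_n^*=\max_{k\le n}W_k$.

\begin{lemma}\label{lem:fclt}
Under Assumptions~\ref{a1} and \ref{a2}, $S([rT],\tau)\Rightarrow G(r,\tau)$, and $G$ has continuous paths. Moreover, there is $s>2$ such that $\sup_n\Pr(W_n^*>u\sqrt n)\le Cu^{-s}$ for all $u>0$.
\end{lemma}

\begin{proof}
Case (b) implies case (a) with $a=3$ and $\nu=4$, so assume (a). Theorem 2.1 of \citet{AY} concerns a measurable VC-subgraph class with envelope in $L^k$, $2<k<\infty$, for which $l^{k/(k-2)}(\log l)^{2(k-1)/(k-2)}\beta_{\rm mix}(l)\to0$. It states that the empirical process converges weakly to a Gaussian process whose paths are bounded and uniformly continuous in the $L^k$ metric.

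The functions $x_j\{\tau-\one(y\le x'\beta)\}$ form such a class, because their subgraphs are fixed Boolean combinations of half-spaces. Choose $k\in(2,\nu)$ with $k/(k-2)<a$. The map $\tau\mapsto z_0(\tau)$ is continuous in $L^k$. Hence $S(T,\cdot)\Rightarrow G(1,\cdot)$, with continuous paths.

For large $\lambda$ let $q=[c\lambda^{1/(1+a/\nu)}]$, with $c>0$ small. Then $q^{-1-a}\le C\lambda^{-1/\kappa}$. We claim that
\begin{align}
\Pr(W_n^*>3\lambda)&\le2\max_{k\le n}\Pr(W_k>\lambda)+Cn\lambda^{-1/\kappa},\label{eq:ott}\\
\Pr(W_n^*>3\lambda)&\le\Pr(W_n^*>\lambda)^2+Cn\lambda^{-1/\kappa}.\label{eq:HJ}
\end{align}
If $q>n$, both follow from \eqref{eq:weak}, since $(Cn/\lambda)^\nu\le Cnq^{-1-a}$. Otherwise, split the dates into blocks of length $q$. By \eqref{eq:weak}, outside an event of probability at most $Cnq^{-1-a}$, the sum of $\|x_t\|$ over any two adjacent blocks is at most $\lambda$. Discard that event.

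Suppose $W_k$ first exceeds $3\lambda$ in block $i$. Then either $W_n>\lambda$, or the sum of the scores over $(i+1)q<t\le n$ has uniform norm above $\lambda$. Suppose instead that $W_k$ first exceeds $\lambda$ in block $i$, and $W_n^*>3\lambda$. Then some partial sum starting at date $(i+1)q+1$ has uniform norm above $\lambda$. In each case the first-passage events are disjoint, and each is independent of the later event up to an error $\beta_{\rm mix}(q)$. Summing over $i$ and using stationarity proves \eqref{eq:ott} and \eqref{eq:HJ}.

Let $s=1/\kappa>2$ and $\pi(u)=\sup_n\Pr(W_n^*>u\sqrt n)$. Tightness of $W_k/\sqrt k$ and \eqref{eq:ott} give $\pi(u)\to0$ as $u\to\infty$. By \eqref{eq:HJ}, $\pi(3u)\le\pi(u)^2+Cu^{-s}$ for large $u$. Once $\pi(u)\le3^{-s}/2$, we thus have $(3u)^s\pi(3u)\le u^s\pi(u)/2+C$. Hence $u^s\pi(u)$ is bounded.

Cut $[0,1]$ into $N$ equal intervals. By the tail bound, the limiting probability that $S$ oscillates in $r$ by more than $\varepsilon$ on one of them is at most $C\varepsilon^{-s}N^{1-s/2}$. At each endpoint, $S$ is asymptotically equicontinuous in $\tau$. So $S$ is asymptotically equicontinuous in $(r,\tau)$. Its increments over disjoint time intervals are asymptotically Gaussian by the convergence of $S(T,\cdot)$ and stationarity. They are asymptotically independent by mixing, after deleting $[T^{1/4}]$ terms between them. This identifies the limit as $G$.
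\end{proof}

The next lemma is a weak form of a bound of \citet[Theorem 9]{LL}, who obtain the factor $\sqrt{\log\log n}$ for bounded independent systems. Any factor $o(\sqrt{\log n})$ is enough for us, and this permits a short dyadic proof.

\begin{lemma}\label{lem:sqvar}
If $\zeta_1,\dots,\zeta_n$, $n\ge2$, are independent centered vectors in $\mathbb R^p$, then
\[
\E\Big\|\sum_i\chi_i\zeta_i\Big\|_{[2]}\le C(\log n)^{1/4}\Big(\sum_i\E\|\zeta_i\|^2\Big)^{1/2},
\]
where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
We may take $p=1$. By symmetrization and Jensen's inequality, at the cost of a constant factor we may multiply the $\zeta_i$ by independent standard normal variables. By convexity, the square variation of a polygon is attained on a partition by its vertices. Given the $\zeta_i$, the vertex values are those of a Brownian motion $W$ at the times $\sum_{j\le i}\zeta_j^2$. By scaling, it suffices to show that
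\[
\E\sup\sum_IW(I)^2\le C\sqrt{\log n}.
\]
Here $W(I)$ is the increment over $I$, and the supremum is over families of at most $n$ non-overlapping intervals in $[0,1]$.

Let $l^*=\lceil2\log_2n\rceil$. For each $I$ take the largest $l\le l^*$ with $|I|\le2^{-l}$, and an interval $J=[k2^{-l},(k+2)2^{-l}]\supset I$ with $0\le k<2^l$. Let $O_J$ be the squared oscillation of $W$ on $J$, so that $\E O_J^2\le C|J|^2$.

The intervals with $l=l^*$ contribute at most $n(\sum_JO_J^2)^{1/2}$, where the sum is over level $l^*$. This has mean $O(1)$. For $l<l^*$ we have $|J|<4|I|$, so each $J$ is used at most four times. For any $\lambda>0$, $O_J\le\lambda|J|+O_J^2/(\lambda|J|)$. These intervals therefore contribute at most $4\lambda+4\sum_JO_J^2/(\lambda|J|)$, where the sum is over all levels below $l^*$. The mean is at most $4\lambda+Cl^*/\lambda$. Take $\lambda=\sqrt{l^*}$.
\end{proof}

The last lemma treats the Bartlett estimator computed from the true scores.

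\begin{lemma}\label{lem:oracle}
Under Assumptions~\ref{a1} and \ref{a2}, for every $\varepsilon>0$,
\[
\lim_{\eta\downarrow0}\limsup_{T\to\infty}\Pr\Big(\sup_{1/(\eta T)\le b\le\eta}\ \sup_{\tau\in\cT}\|B_b(S_\tau)-\Lambda(\tau)\|>\varepsilon\Big)=0 .
\]
Moreover, $\sup_{0<b\le1}\sup_\tau|S_\tau|_b=O_p(1)$.
\end{lemma}

\begin{proof}
Let $n$ be a power of two. For $i\in\mathbb Z$, $u\in[0,3]$ and $c\in[1,2]$ put
\begin{align*}
H_{ni}(u,\tau)&=n^{-1/2}\sum_{in<t\le(i+u)n}z_t(\tau),\\
\Psi_{ni}(c,\tau)&=c^{-1}\int_0^1\{H_{ni}(u+c,\tau)-H_{ni}(u,\tau)\}^{\otimes2}du .
\end{align*}
By Lemma~\ref{lem:fclt}, $\Psi_{n0}\Rightarrow\Psi$ as $n\to\infty$, where $\Psi$ is continuous and $\E\Psi(c,\tau)=\Lambda(\tau)$. The same lemma gives $\sup_n\E\|H_{n0}\|_\infty^{2+2\alpha}<\infty$ for some $\alpha\in(0,1)$. Note also that $\|\Psi_{ni}\|_\infty\le4\|H_{ni}\|_\infty^2$.

Let $n\le T/6$ and $J=[T/n]-2$. Substituting $r=(i+u)n/T$ in the definition of $B_b$ gives
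\[
B_{cn/T}(S_\tau)=\frac nT\sum_{i=0}^{J-1}\Psi_{ni}(c,\tau)+\text{boundary terms}.
\]
The boundary terms come from $i\in\{-2,-1,J,J+1,J+2\}$, and each has norm at most $4(n/T)\|H_{ni}\|_\infty^2$.

Let $\omega_\delta$ be the modulus of continuity in $(c,\tau)$. Choose $\delta$ with $\E\omega_\delta(\Psi)<\varepsilon/4$, so that also $\omega_\delta(\Lambda)<\varepsilon/4$. Fix a finite $\delta$-net of $[1,2]\times\cT$. By uniform integrability there is $n_0$ such that, for $n\ge n_0$, we have $\E\omega_\delta(\Psi_{n0})<\varepsilon/4$, and $\|\E\Psi_{n0}-\Lambda\|<\varepsilon/4$ on the net.

Let $Y_i$ be either $\omega_\delta(\Psi_{ni})$ or an entry of $\Psi_{ni}$ at a point of the net. The sequence $Y_i$ is stationary and $\E|Y_i|^{1+\alpha}\le C$. Its mixing coefficient at lag $j\ge4$ is at most $\beta_{\rm mix}(j-3)$, which is summable. Truncating at $J^{1/4}$ and using the covariance inequality for bounded variables gives
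\[
\E\Big|J^{-1}\sum_{i=0}^{J-1}(Y_i-\E Y_i)\Big|\le CJ^{-\alpha/4}+CJ^{-1/4}.
\]
Consequently, for $n_0\le n\le T/6$,
\[
\E\Big(\sup_{c,\tau}\|B_{cn/T}(S_\tau)-\Lambda(\tau)\|-3\varepsilon/4\Big)_+\le C_\varepsilon(n/T)^{\alpha/4}.
\]
For small $\eta$, sum this over the powers of two between $1/(2\eta)$ and $\eta T$. The sum is at most $C_\varepsilon\eta^{\alpha/4}$, and Markov's inequality proves the first claim.

For the second claim fix a small $\eta$. The range $1/(\eta T)\le b\le\eta$ is covered by the first claim. For $b\ge\eta$ use $|S_\tau|_b^2\le8\|S_\tau\|_\infty^2/\eta$. For $b\le1/(\eta T)$, \eqref{eq:bart} gives $|S_\tau|_b^2\le(1+2/\eta)T^{-1}\sum_{t=1}^T\|x_t\|^2=O_p(1)$.
\end{proof}

\end{document}
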